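\documentclass[twoside]{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{The determination of a generic nonlinear discrete dynamical system by the Lyapunov function of its domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The domain of attraction of an exponentially stable fixed point $0$ of an analytic map $f$ is characterized by the solution of $V(f(x))-V(x)=-\|x\|^2$, $V(0)=0$. We ask whether the Taylor series of the scalar function $V$ determines $f$. Almost every such polynomial map of a given degree $d\ge2$ is the only polynomial map with its $V$, and its coefficients are rational functions of finitely many Taylor coefficients of $V$. For an analytic map in dimension $n\ge2$ whose Jacobian determinant is not identically zero, uniqueness among analytic self-maps of its domain fails if $0$ is globally attracting. Otherwise it holds after almost every change of coordinates from an explicit family. In exceptional cases the series does not even determine the domain of attraction.
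\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be a domain which contains the origin, and let
\begin{equation}
x_{k+1}=f(x_k),\qquad k=0,1,2,\dots
\end{equation}
be a discrete system on $\Omega$. Denote by $\A(\Omega)$ the set of real analytic maps $f:\Omega\to\Omega$ with $f(0)=0$ and $r(\partial_0f)<1$, where $\partial_xf$ is the Jacobian matrix at $x$ and $r$ is the spectral radius. For such a map there are $C>0$ and $\theta<1$ with
\begin{equation}\label{exp}
\|f^k(x)\|\le C\theta^k\|x\|\qquad(k\ge0)
\end{equation}
for all real or complex $x$ near $0$. The domain of attraction is the open set
\[
DA_f(0)=\{x\in\Omega: f^k(x)\to0\}.
\]
Its connected component containing $0$ is denoted by $B_f$.

Kaslik, Balint, Grigis and Balint \cite{KBGB} showed that
\[
V_f(x)=\sum_{k=0}^\infty\|f^k(x)\|^2
\]
is analytic on $DA_f(0)$, tends to $+\infty$ at the boundary points of $DA_f(0)$ in $\Omega$, and is the unique analytic solution of
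\begin{equation}\label{eqV}
V(f(x))-V(x)=-\|x\|^2,\qquad V(0)=0.
\end{equation}
The numerical method of \cite{KBBB} estimates $DA_f(0)$ from the Taylor series of $V_f$ at $0$. It is natural to ask how much this series remembers. Does it determine the whole of $DA_f(0)$, which may be disconnected? Does it determine $f$? We say that $f$ and $g$ \emph{have the same Lyapunov function} if $V_f=V_g$ near $0$.

Read as an equation for $f$, (\ref{eqV}) is one equation for $n$ unknown functions. Locally it is underdetermined when $n\ge2$, since $f$ can be followed by any motion along the level sets of $V$. In reinforcement learning this ambiguity is known as value equivalence \cite{GBSS}, and the closest earlier uniqueness results come from that field. Adamczyk \cite{Ad} recovers deterministic dynamics from a value function which separates states. Letcher et al.\ \cite[Theorem 9]{Le} show that $2n+1$ Gaussian rewards suffice for deterministic dynamics when the value functions are real analytic. These arguments identify $f(x)$ point by point, which one continuous function cannot do when $n\ge2$. In one variable, the differential transcendence of solutions of equations like (\ref{eqV}) is studied in \cite{DFM}. A rigidity theorem in the spirit of our Theorem \ref{poly} is known for Mahler equations \cite{AB}.

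We show that the single function $V_f$ is generically enough, provided that the competing maps are polynomial, or analytic on the whole of $\Omega$. Theorem \ref{poly} treats almost all polynomial maps of degree $d\ge2$. It identifies $f$ up to iteration even when the right side of (\ref{eqV}) is an unknown polynomial. Theorem \ref{ana} treats analytic maps with $n\ge2$ and $\det\partial_xf\not\equiv0$. After almost every change of coordinates from a fixed family, such a map is determined by its Lyapunov function exactly when $DA_f(0)\ne\Omega$. In Section 3 we prove that the first example of \cite{KBGB} is determined by its Lyapunov function in its original coordinates. We also construct two analytic maps of $\R^3$ with the same Lyapunov function and different domains of attraction.

The proof of Theorem \ref{poly} adapts Poincar\'e's way of excluding first integrals by a dense set of resonances \cite[Ch.~V]{Po}. The proof of Theorem \ref{ana} uses the entropy count for analytic functions from \cite{KT}, and a random perturbation as in the theory of prevalence \cite{HSY}.

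\section{The results}

One component of the domain of attraction is always determined.

\begin{lem}\label{imm}
If $f,g\in\A(\Omega)$ have the same Lyapunov function, then $B_g=B_f$, $g(B_f)\subset B_f$, and $V_f\circ g=V_f\circ f$ on $B_f$.
\end{lem}

\begin{proof}
Let $G$ be the component of $DA_f(0)\cap DA_g(0)$ containing $0$. Then $V_f=V_g$ on $G$. A boundary point of $G$ in $B_f$ would be a boundary point of $DA_g(0)$ in $\Omega$. There $V_g\to\infty$, while $V_f$ stays bounded. Hence $G=B_f$, and likewise $G=B_g$. The rest follows from $g(B_g)\subset B_g$ and (\ref{eqV}).
\end{proof}

A formal power series, or a formal map, is \emph{of finite type} if all its coefficients lie in one finitely generated $\Q$-subalgebra of $\C$. Polynomials are of finite type, and so are quotients of polynomials whose denominator does not vanish at $0$.

\begin{thm}\label{poly}
Let $n\ge1$ and $d\ge2$. Let $f(x)=\sum_{1\le|\beta|\le d}c_\beta x^\beta$ belong to $\A(\R^n)$, and suppose that the entries of the vectors $c_\beta$ are algebraically independent over $\Q$. (This excludes a set of Lebesgue measure zero.)

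If $g$ is a formal map with $g(0)=0$, and both $g$ and $V_f\circ g-V_f$ are of finite type, then $g=f^k$ for some $k\in\Z$. If moreover $V_f\circ g-V_f=-(x_1^2+\dots+x_n^2)$, then $g=f$.
\end{thm}

\begin{proof}
We use two known facts.
\begin{itemize}
\item[(E)] \cite[Prop.~5.23]{AM} Let $R_0\subset R$ be integral domains, with $R$ finitely generated as an $R_0$-algebra. There is $0\ne u\in R_0$ such that every homomorphism $R_0\to\C$ which does not vanish at $u$ extends to $R$.
\item[(L)] (Ihara, Serre, Tate; see \cite{La}.) An irreducible curve in $(\C^*)^2$ containing infinitely many pairs of roots of unity has an equation $X^a=\omega Y^k$, where $a\ge0$ and $k$ are coprime integers and $\omega$ is a root of unity.
\end{itemize}

\emph{Step 1: coordinates.}
The eigenvalues $\lambda_1,\dots,\lambda_n$ of $\partial_0f$ are distinct and nonzero. Let $S$ be an invertible complex matrix of eigenvectors, with its columns ordered and scaled so that $S_{ll}=1$. The map $F=S^{-1}\circ f\circ S$ has components
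\[
F_l(z)=\lambda_lz_l+\sum_{2\le|\beta|\le d}F_{l\beta}z^\beta .
\]
Call the numbers $\lambda_l$, $S_{lm}$ $(l\ne m)$ and $F_{l\beta}$ the \emph{parameters}. There are as many of them as there are coefficients of $f$, and those coefficients are rational functions of them. So the parameters are algebraically independent over $\overline\Q$. Let $R_0$ be the $\overline\Q$-algebra generated by the parameters and the $\lambda_l^{-1}$.

The series $U=V_f\circ S=\sum U_\beta z^\beta$ satisfies $U-U\circ F=q$, where $q(z)=\sum_l(Sz)_l^2$. Thus
\begin{equation}\label{rec}
(1-\lambda^\beta)U_\beta=b_\beta,
\end{equation}
where $b_\beta$ is the coefficient of $z^\beta$ in $q(z)+\sum_{|\beta'|<|\beta|}U_{\beta'}F(z)^{\beta'}$.

Put $\sigma=S^{-1}\circ g\circ S$. Let $R\subset\C$ be a finitely generated $R_0$-algebra which contains the coefficients of $\sigma$ and of $U\circ\sigma-U$. We may enlarge $R$ by finitely many elements at any time. By adjoining inverses we can ensure that finitely many given nonzero elements are not annihilated by any homomorphism $R\to\C$.

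\emph{Step 2: resonances.}
Let $\alpha=e_i$ or $\alpha=e_i+e_j$ with $i\ne j$, where the $e_l$ are the unit multi-indices. Let $p$ be an odd prime and $\zeta_p=\exp(2\pi\mathrm i/p)$. A \emph{resonance of type $(\alpha,p)$} is a homomorphism $\chi:R\to\C$ which fixes $\overline\Q$ and all the parameters other than $\lambda_i$, and satisfies $\chi(\lambda^\alpha)=\zeta_p$.

Resonances of type $(\alpha,p)$ exist for all large $p$. Indeed, the element $u$ in (E) is a nonzero Laurent polynomial in $\lambda^\alpha$ and the parameters other than $\lambda_i$. It is annihilated by only finitely many of the substitutions $\lambda^\alpha\mapsto\zeta_p$.

Extend a resonance $\chi$ to the ring $\mathcal O=\{x/y: x,y\in R,\ \chi(y)\ne0\}$, and put $N=p|\alpha|$. We have $\chi(\lambda^\beta)=1$ only if $\beta$ is a multiple of $p\alpha$. By (\ref{rec}),
\begin{equation}\label{int}
b_{p\alpha}\in\mathcal O,\qquad U_\beta\in\mathcal O\quad\text{for }|\beta|\le N,\ \beta\ne p\alpha .
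\end{equation}

\emph{Step 3: $\chi(b_{p\alpha})\ne0$.}
This number is a polynomial in the $S_{lm}$ and $F_{l\beta}$, with coefficients in the field $\overline\Q(\lambda_l:l\ne i)$. The $S_{lm}$ and $F_{l\beta}$ are algebraically independent over that field. It therefore suffices to find values of them at which the polynomial is nonzero. We take $F_l=\lambda_lz_l+z_l^2$ for all $l$.

If $\alpha=e_i$, take $S=I$. The variables separate, and after applying $\chi$ the recursion in the variable $z_i$ reads $U_1=0$, $b_2=1$,
\[
U_m=\frac{b_m}{1-\zeta_p^m}\quad(2\le m<p),\qquad
b_m=\sum_{m/2\le l<m}\binom{l}{m-l}\zeta_p^{2l-m}U_l\quad(3\le m\le p).
\]
Let $v$ be the valuation of $\Q(\zeta_p)$ at the prime $1-\zeta_p$. For $0<m<p$ we have $v(1-\zeta_p^m)=1$ and $v(m)=0$. In particular $v(U_2)=-1$. Suppose that $3\le m\le p$ and $v(U_l)=1-l$ for $2\le l<m$. Then $(m-1)\zeta_p^{m-2}U_{m-1}$ is the unique term of smallest valuation in $b_m$. Hence $v(b_m)=2-m$, and $v(U_m)=1-m$ if $m<p$. By induction $v(b_p)=2-p$, so $b_p\ne0$.

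If $\alpha=e_i+e_j$, take $S_{ij}=1$ and the other off-diagonal entries zero. The only mixed term of $q$ is then $2z_iz_j$. Define $\phi_m\in\Q(t)$ by
\[
\phi_1=1,\qquad (t^m-t)\phi_m=\sum_{l=1}^{m-1}\phi_l\phi_{m-l}\quad(m\ge2).
\]
These functions are positive for $t>1$, so none of them is zero. Put $\Phi_l(w)=\sum_m\phi_m(\lambda_l)w_l^m$. Then $F(\Phi(w))=\Phi(\lambda_1w_1,\dots,\lambda_nw_n)$, so the coefficient of $w^{p\alpha}$ in $U\circ\Phi$ is
\[
\frac{2\phi_p(\lambda_i)\phi_p(\lambda_j)}{1-\lambda^{p\alpha}} .
\]
All the $\chi(\lambda_l)$ are transcendental, so $\Phi$ has coefficients in $\mathcal O$. By (\ref{int}), which also holds for the specialized system, the displayed number differs from $U_{p\alpha}$ by an element of $\mathcal O$. Hence $\chi(b_{p\alpha})=2\phi_p(\chi(\lambda_i))\phi_p(\lambda_j)\ne0$.

\emph{Step 4: the resonant monomial is preserved.}
Suppose that $\sigma-\mathrm{id}$ has order at least $s\ge1$. By (\ref{int}),
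\[
U=U'+\frac{b_{p\alpha}}{1-\lambda^{p\alpha}}\,z^{p\alpha}+U'',
\]
where $U'$ is a polynomial over $\mathcal O$ and $U''$ has order at least $N+1$. The series $U\circ\sigma-U$ and $U'\circ\sigma-U'$ have coefficients in $\mathcal O$, and $U''\circ\sigma-U''$ has order at least $N+s$. Consider the terms of $U\circ\sigma-U$ of degree less than $N+s$, multiply them by $1-\lambda^{p\alpha}$, and apply $\chi$. By Step 3,
\begin{equation}\label{key}
\chi(\sigma)(z)^{p\alpha}-z^{p\alpha}\quad\text{has order at least }N+s.
\end{equation}
Here $\chi$ acts on the coefficients of $\sigma$. This holds for every resonance $\chi$.

\emph{Step 5: the linear part.}
Take $s=1$ and $\alpha=e_i$ in (\ref{key}), after inverting in $R$ the nonzero entries of $\partial_0\sigma$. We find that $\partial_0\sigma$ is diagonal, and that its diagonal entries $\mu_1,\dots,\mu_n$ satisfy
\begin{equation}\label{mu}
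\chi(\mu_i)^p=1\quad\text{for every resonance of type }(e_i,p).
\end{equation}

If $\mu_i$ were transcendental over $R_0$, then (E) applied to $R_0[\mu_i]$ would give a resonance with $\chi(\mu_i)=\mu_i$, contrary to (\ref{mu}). So $P(\mu_i,\lambda_i,\mathbf t)=0$ for an irreducible polynomial $P(X,Y,\mathbf T)$ over $\overline\Q$, where $\mathbf t$ lists the other parameters. Applying resonances gives $P(\omega_p,\zeta_p,\mathbf t)=0$ for all large $p$, with $\omega_p^p=1$.

Thus all the coefficients of $P$, as a polynomial in $\mathbf T$, vanish at the points $(\omega_p,\zeta_p)$. They have a common irreducible factor in $\overline\Q[X,Y]$ which vanishes at infinitely many of these points, and $P$ equals this factor up to a constant. By (L),
\[
\mu_i^a=\omega\lambda_i^{k_i},\qquad\gcd(a,k_i)=1.
\]
Here $\omega^p=1$ for infinitely many primes $p$, so $\omega=1$. Also $a\ge1$, because $\lambda_i$ is transcendental.

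By B\'ezout's identity there is $\nu\in\C^*$ with $\lambda_i=\nu^a$ and $\mu_i=\nu^{k_i}$. Adjoin $\nu^{\pm1}$ to $R$ and apply (E) to $R_0[\nu^{\pm1}]$. For large $p$ this gives a resonance of type $(e_i,p)$ with $\chi(\nu)=\exp(2\pi\mathrm i/(ap))$. By (\ref{mu}), $a$ divides $k_i$. So $a=1$ and $\mu_i=\lambda_i^{k_i}$.

Finally, (\ref{key}) with $s=1$ and $\alpha=e_i+e_j$ gives
\[
1=\chi(\mu_i\mu_j)^p=\lambda_j^{p(k_j-k_i)}.
\]
Hence all the $k_i$ are equal to one integer $k$.

\emph{Step 6: the higher terms.}
The map $F^{-k}$ has coefficients in $R_0$. So does $U\circ F^{-k}-U$, which is a finite sum of series $\pm q\circ F^l$. We may therefore replace $\sigma$ by $\sigma\circ F^{-k}$, and assume that $\partial_0\sigma=I$.

Suppose that $\sigma=\mathrm{id}+X+\cdots$, with $X\ne0$ homogeneous of degree $s\ge2$. Invert the nonzero coefficients of $X$ in $R$. Then (\ref{key}) with $\alpha=e_i$ gives $pz_i^{p-1}\chi(X_i)=0$, so $X_i=0$ for every $i$. This contradiction proves that $g=f^k$.

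Under the last hypothesis of the theorem, $V_f\circ f^k=V_f\circ f$ near $0$. Since $V_f$ decreases strictly along nonzero orbits, $k=1$.
\end{proof}

\begin{cor}\label{rat}
For every $n\ge1$ and $d\ge2$ there are an integer $m$ and a rational map $\Psi$, defined over $\Q$, with the following property. For all polynomial maps $f\in\A(\R^n)$ of degree at most $d$ outside a proper algebraic subset, $\Psi$ sends the Taylor coefficients of $V_f$ of order at most $m$ to the coefficients of $f$.
\end{cor}

\begin{proof}
Solving (\ref{eqV}) degree by degree expresses the coefficients of $V_f$ as rational functions over $\Q$ of those of $f$. These functions are regular wherever $r(\partial_0f)<1$. Take $f$ as in Theorem \ref{poly}, and let $K'\subset K$ be the fields generated by the coefficients of $V_f$ and of $f$.

If $K'\ne K$, there is an embedding $K\to\C$ which fixes $K'$ and is not the inclusion. It carries $f$ to a complex polynomial map $g\ne f$ with $V_f\circ g-V_f=-\sum x_l^2$, contrary to Theorem \ref{poly}. So the coefficients of $f$ are rational expressions in finitely many coefficients of $V_f$. By algebraic independence, these relations are identities of rational functions.
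\end{proof}

We pass to analytic maps. Put $\tau(x)=(\arctan x_1,\dots,\arctan x_n)$. For $\alpha\in\Z^n$ put $|\alpha|=\sum|\alpha_l|$ and
\[
E_\alpha(x)=\cos(\alpha\cdot\tau(x))+\sin(\alpha\cdot\tau(x)).
\]
Let $a=(a_\alpha)_{\alpha\in\Z^n}$ have independent entries, uniformly distributed in $[-1,1]$, and define
\begin{equation}\label{ha}
h_a(x)=\Big(1+\kappa e^{-\|x\|^2}\sum_\alpha a_\alpha e^{-|\alpha|}E_\alpha(x)\Big)^{1/2}x .
\end{equation}
For small $\kappa$ we have $\|\partial_xh_a-I\|=O(\kappa)$, uniformly in $x$ and $a$. Fix any $\kappa>0$ so small that the expression under the root is always positive and $\|\partial_xh_a-I\|\le1/2$. Then every $h_a$ is an analytic diffeomorphism of $\R^n$. For $f\in\A(\Omega)$, the map $f_a=h_a\circ f\circ h_a^{-1}$ belongs to $\A(h_a(\Omega))$ and has the same linear part as $f$.

We shall use Whitney's approximation theorem \cite{Wh}: a continuous function on an open subset of $\R^n$ can be approximated by an analytic function, within any positive continuous error function.

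\begin{thm}\label{ana}
Let $n\ge2$, let $f\in\A(\Omega)$, and suppose that $\det\partial_xf\not\equiv0$.
\begin{itemize}
\item[(i)] If $DA_f(0)=\Omega$, then uncountably many maps in $\A(\Omega)$ have the same Lyapunov function as $f$. The corresponding statement holds for every $f_a$.
\item[(ii)] If $DA_f(0)\ne\Omega$, then for almost every $a$ no other map in $\A(h_a(\Omega))$ has the same Lyapunov function as $f_a$.
\end{itemize}
\end{thm}

\begin{proof}
Write $V=V_f$, $D=DA_f(0)$ and $B=B_f$.

(i) The field $X=(\partial V/\partial x_2,-\partial V/\partial x_1,0,\dots,0)$ is analytic on $\Omega$, vanishes at $0$, and is not identically zero. By Whitney's theorem there is a proper analytic function $H:\Omega\to[0,\infty)$. The field $X/(1+(X\cdot\nabla H)^2)$ is complete, and its flow $\sigma_t$ fixes $0$ and preserves $V$. So $g_t=\sigma_t\circ f$ satisfies $V\circ g_t-V=-\|x\|^2$.

The quadratic part of $V$ is positive definite, so the quadratic part of this equation gives $r(\partial_0g_t)<1$. Summing the equation along orbits gives $V_{g_t}=V$ near $0$. The set $f(\Omega)$ has interior points, so it contains a point where $X\ne0$. Hence the $g_t$ are distinct for small $t$. Every $f_a$ satisfies the same hypotheses as $f$.

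(ii) Put $W_a=V_{f_a}\circ h_a=\sum_k\|h_a\circ f^k\|^2$ on $D$. By (\ref{exp}), the gradients of the $W_a$ are bounded on compact subsets of $D$, uniformly in $a$. For $x\in D$ define
\[
\mu_x=\sum_{k\ge0}w(f^k(x))\,\delta_{f^k(x)},\qquad w(x)=\|x\|^2e^{-\|x\|^2}\le1 .
\]
This measure has mass at most $V(x)$, and
\begin{equation}\label{Wa}
W_a(x)=V(x)+\kappa\sum_\alpha a_\alpha e^{-|\alpha|}\int E_\alpha\,d\mu_x .
\end{equation}

\medskip\noindent
\textbf{Claim.} \emph{Almost every $a$ has the following property. Let two arcs $\gamma,\beta$ and a function $\psi$ be analytic near $t=0$, with $\gamma(0)\in\Omega\setminus D$. Suppose that for all small $t>0$}
\begin{equation}\label{arc}
\gamma(t),\beta(t)\in D,\qquad W_a(\gamma(t))-W_a(\beta(t))=\psi(t).
\end{equation}
\emph{Then there are $j,k\ge0$ with $f^k(\gamma(t))=f^j(\beta(t))$ for all small $t>0$.}
\medskip

The idea is that an analytic triple $(\gamma,\beta,\psi)$ has few effective parameters on a very short interval. The iterates of $f$ stretch $\gamma$ to a fixed size, however short the interval is, and so (\ref{arc}) imposes many independent conditions on $a$.

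By (\ref{exp}) there are $\rho>0$ and $K_0\ge1$ such that $D$ contains the ball $\|x\|\le3\rho$, and every orbit has at most $K_0$ points in the shell $\rho/2\le\|x\|\le3\rho$. Let $w_0>0$ be the minimum of $w$ on $\rho\le\|x\|\le2\rho$. Let $D_1\subset D_2\subset\cdots$ be compact subsets of $D$ whose interiors cover $D$. A number $R\ge2$, depending only on $f$, will be fixed in Step 3. The letter $C_q$ denotes constants which depend only on $f$, $\kappa$ and $q$.

\emph{Step 1: normalization.}
Suppose that a triple $(\gamma,\beta,\psi)$ violates the Claim for some $a$. After rescaling $t$, relation (\ref{arc}) holds on $(0,1]$, and for all large integers $q$:
\begin{itemize}
\item[(a)] the components of $\gamma,\beta,\psi$ are holomorphic and bounded by $q$ on $|t|<R$, and real for real $t$.
\end{itemize}
Choose $k$ with $\|f^k(\gamma(1))\|<\rho$, and put $y=f^k\circ\gamma$. Since $y(0)\notin D$, the function $\|y\|$ takes all values in $[\rho,2\rho]$ on some compact interval $I\subset(0,1]$.

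On $I$ we have $f^j\circ\beta\to0$ uniformly, and no $f^j\circ\beta$ is identically equal to $y$. By analyticity, there are only finitely many $t\in I$ for which $\|y(t)\|\ge\rho$ and $y(t)$ lies on the orbit of $\beta(t)$. Removing small neighbourhoods of these points, we obtain for all large $q$:
\begin{itemize}
\item[(b)] there are $k\ge0$ and a compact set $T\subset(0,1]$ with the following properties. For $t\in T$, the points $\gamma(t),\beta(t)$ lie in $D_q$, and $y(t)=f^k(\gamma(t))$ is at distance at least $1/q$ from the orbit of $\beta(t)$. The set $\{\|y(t)\|:t\in T\}$ lies in $[\rho,2\rho]$ and has measure at least $\rho/2$.
\end{itemize}
Let $\mathcal T_q$ be the set of all triples satisfying (a) and (b). It does not depend on $a$. Let $\mathcal N_q$ be the set of those $a$ for which some triple in $\mathcal T_q$ satisfies (\ref{arc}) on $(0,1]$. It suffices to show that each $\mathcal N_q$ is a null set.

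\emph{Step 2: one triple.}
We find $c>0$, depending only on $f$ and not on $q$ or $R$, with the following property. For every integer $N\ge N(q)$ and every triple in $\mathcal T_q$, there are $m\ge cN$ points $t_i\in T$ such that, for all $\eta>0$,
\begin{equation}\label{prob}
\mathbb P\Big(\max_i|W_a(\gamma(t_i))-W_a(\beta(t_i))-\psi(t_i)|\le\eta\Big)\le\Big(\frac{3\eta e^{nN}}{\kappa w_0}\Big)^m .
\end{equation}

With $\xi=\tau(x)-\tau(y)$, consider the Fej\'er kernel
\[
\mathcal K(x,y)=\prod_{l=1}^n\Big(\frac{\sin(N\xi_l/2)}{N\sin(\xi_l/2)}\Big)^2=\sum_{\max|\alpha_l|<N}c_\alpha E_\alpha(x)E_\alpha(y).
\]
Here $c_\alpha=c_{-\alpha}\ge0$ and $\sum c_\alpha=1$. We have $\mathcal K\ge0$ and $\mathcal K(y,y)=1$. Since $|\xi_l|<\pi$, there is $C_0=C_0(n,\rho)$ such that
\begin{equation}\label{fej}
\mathcal K(x,y)\le C_0N^{-2}\big(1+\|x-y\|^{-2}\big)\qquad(x\in\R^n,\ \|y\|\le2\rho).
\end{equation}
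Fix $\Lambda>0$ with $6K_0C_0/\Lambda^2\le w_0/4$.

Choose a maximal family of points $t_i\in T$ for which the norms of the points $y_i=y(t_i)$ differ pairwise by at least $2\Lambda/N$. By (b), the number $m_0$ of these points satisfies
\[
\rho N/(8\Lambda)\le m_0\le1+\rho N/(2\Lambda).
\]
Let $Z_i$ be the list of the at most $2K_0$ points of the orbits of $\gamma(t_i)$ and $\beta(t_i)$ which lie in the shell. Join $i$ to $j\ne i$ if some $z\in Z_i$ has $\big|\|z\|-\|y_j\|\big|<\Lambda/N$. Each $z$ produces at most one edge, so there are at most $2K_0m_0$ edges. By Tur\'an's theorem there are $m\ge m_0/(4K_0+1)$ indices no two of which are joined. Keep only these, and put $c=\rho/(8\Lambda(4K_0+1))$.

Define
\[
\nu_i=\mu_{\gamma(t_i)}-\mu_{\beta(t_i)},\qquad M_{ij}=\int\mathcal K(x,y_j)\,d\nu_i(x).
\]
Both measures in $\nu_i$ have mass at most $C_q$, and the first has an atom of mass at least $w_0$ at $y_i$. By (b) and (\ref{fej}),
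\[
M_{ii}\ge w_0-C_qN^{-2}.
\]
Let $z\in Z_i$. On each side of $\|z\|$, the numbers $\|y_j\|$ with $j\ne i$ are at distances at least $\Lambda/N,3\Lambda/N,5\Lambda/N,\dots$ from $\|z\|$. Hence $\sum_{j\ne i}\mathcal K(z,y_j)\le3C_0/\Lambda^2+C_q/N$. The atoms outside the shell are at distance at least $\rho/2$ from every $y_j$. Therefore
\[
\sum_{j\ne i}|M_{ij}|\le\frac{6K_0C_0}{\Lambda^2}+\frac{C_q}{N}\le\frac{w_0}4+\frac{C_q}N .
\]
For $N\ge N(q)$, Gershgorin's theorem gives $|\det M|\ge(w_0/2)^m$.

Put $L_{i\alpha}=\int E_\alpha\,d\nu_i$. Then $M_{ij}=\sum_\alpha L_{i\alpha}c_\alpha E_\alpha(y_j)$, and $\sum_\alpha c_\alpha|E_\alpha(y_j)|\le\sqrt2$. Expanding $\det M$ multilinearly in its columns, we find distinct $\alpha^1,\dots,\alpha^m$ with $|\alpha^j|\le nN$ and
\[
|\det(L_{i\alpha^j})|\ge(w_0/3)^m .
\]
Fix all the entries of $a$ except the $a_{\alpha^j}$. By (\ref{Wa}), the $m$ numbers $W_a(\gamma(t_i))-W_a(\beta(t_i))$ depend affinely on these $m$ entries, with a determinant of modulus at least $(\kappa e^{-nN}w_0/3)^m$. This proves (\ref{prob}).

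\emph{Step 3: all triples.}
Put $\varepsilon=e^{-(n+1)N}$. By (a), the $l$-th Taylor coefficient of each component of a triple has modulus at most $qR^{-l}$. So, with
\[
J=\frac{\log(1/\varepsilon)}{\log R}+O_q(1),
\]
the terms of degree at least $J$ contribute at most $\varepsilon/4$ on $[0,1]$. Sort the first $J$ coefficients of the $2n+1$ components into intervals of length $\varepsilon/(2J)$. This divides $\mathcal T_q$ into at most $(1+4qJ/\varepsilon)^{(2n+1)J}$ classes. Within one class, the components differ by at most $\varepsilon$ on $[0,1]$.

Choose one triple in each class, together with its points $t_i$ from Step 2. Let $N$ be large and $a\in\mathcal N_q$. By the gradient bound on a compact neighbourhood of $D_q$, one of the chosen triples satisfies the equation in (\ref{arc}) at its points $t_i$, with an error of at most $C_q\varepsilon$. By (\ref{prob}), the outer measure of $\mathcal N_q$ is at most
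\[
\exp\Big(\frac{(2n+1)(n+1)^2+o(1)}{\log R}\,N^2\Big)\,\big(C_qe^{-N}\big)^{cN}.
\]
Fix $R\ge2$ with $c\log R>(2n+1)(n+1)^2$. The bound then tends to $0$ as $N\to\infty$. This proves the Claim.

\emph{Step 4: countably many candidates.}
Let $\mathcal G$ be the set of analytic maps $g:\Omega\to\Omega$ with $f^j\circ g=f^k$ for some $j,k\ge0$. By induction $\det\partial_xf^k\not\equiv0$, so for given $k$ we can fix $x$ with $\partial_xf^k$ invertible. Then $g(x)$ is a solution $z$ of $f^j(z)=f^k(x)$ at which $\partial_zf^j$ is invertible. Such solutions are isolated, and each of them determines $g$ near $x$, hence on $\Omega$. So $\mathcal G$ is countable.

For each $g\in\mathcal G$ with $g\ne f$ and $g(B)\subset B$, fix $x\in B$ with $g(x)\ne f(x)$. The measure $\mu_z$ determines $z$: it vanishes if $z=0$, and otherwise $z$ is its atom with the largest value of $V$. Thus $\mu_{g(x)}\ne\mu_{f(x)}$. By uniqueness of Fourier coefficients, some $E_\alpha$ has different integrals against these two measures. By (\ref{Wa}), the event $W_a(g(x))=W_a(f(x))$ has probability zero.

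\emph{Step 5: conclusion.}
Let $a$ satisfy the Claim and avoid the countably many null events of Step 4. Let $\tilde g\in\A(h_a(\Omega))$ have the same Lyapunov function as $f_a$, and put $g=h_a^{-1}\circ\tilde g\circ h_a$. By Lemma \ref{imm}, $g(B)\subset B$ and
\[
W_a\circ g=W_a\circ f=W_a-\|h_a\|^2\quad\text{on }B.
\]

Since $B\ne\Omega$, the set $\Omega\cap\partial B$ is not empty. Take a point of $B$ sufficiently close to a point of this set, and let $O$ be the largest open ball in $B$ centred there. The boundary of $O$ contains a point $x^0\in\Omega\cap\partial B$, and $x^0\notin D$. For $x\in O$, apply the Claim to
\[
\gamma(t)=x^0+t(x-x^0),\qquad\beta=g\circ\gamma,\qquad\psi=\|h_a\circ\gamma\|^2 .
\]
By analytic continuation to $t=1$, we get $f^k(x)=f^j(g(x))$ for some $j,k$. By Baire's theorem, one pair $j,k$ serves on a nonempty open subset of $O$. Hence $g\in\mathcal G$, and the choice of $a$ gives $g=f$.
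\end{proof}

We have not obtained a bound for the order $m$ in Corollary \ref{rat}. We also leave open whether almost every polynomial map of degree $d\ge2$ is determined by its Lyapunov function within the whole of $\A(\R^n)$.

\section{Examples}

The first example is a system for which uniqueness holds without a change of coordinates. The second shows that Theorem \ref{ana}(ii) needs a genericity assumption, even if one only wants to recover the domain of attraction.

\subsubsection*{Example 1}

The map
\[
f(x,y)=(xy+y,\ y^3)
\]
is the first example of \cite{KBGB}. It has $r(\partial_0f)=0$ and $DA_f(0)=\R\times(-1,1)$. We show that \emph{no other map in $\A(\R^2)$ has the same Lyapunov function $V=V_f$.}

We first expand $V$ near the line $y=1$. Write $y=e^{-s}$ and $s=3^{-L}$. Allow $x$ to be complex and bounded, and let $\operatorname{Re}L\to+\infty$ with $|\operatorname{Im}L|\le1$. Then $|\arg s|\le\log3<\pi/2$. The orbit is given by $y_k=e^{-3^ks}$ and
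\[
x_k=xe^{-(3^k-1)s/2}+\sum_{j=0}^{k-1}e^{-(3^k-3^j)s/2}
=(x+k)e^{-3^ks/2}+O\big(3^k|s|e^{-3^{k-1}\operatorname{Re}s}\big).
\]
Hence $V=\sum_{k\ge0}(x+k)^2\exp(-3^{k-L})+O(|L|)$.

Let $m=\lfloor\operatorname{Re}L\rfloor$ and $A(L)=\sum_{k\ge0}\exp(-3^{k-L})$. The weight $\exp(-3^{k-L})$ differs from the indicator of $k<m$ by $O(3^{-|k-m|})$. Therefore
\[
V=\sum_{k=0}^{m-1}(x+k)^2+(A(L)-m)L^2+O(|L|).
\]
Since $A(L+1)-A(L)=1+O(|s|)$, we have $A(L)=L+\frac12+\Pi(L)+O(|s|)$, where $\Pi$ is holomorphic and $1$-periodic. It follows that
\begin{equation}\label{asym}
V=\tfrac13L^3+(x+\Pi(L))L^2+O(|L|).
\end{equation}
For real $x$ and $L$, Cauchy's estimates give
\begin{equation}\label{der}
\frac{\partial V}{\partial x}=L^2+O(L),\qquad\frac{\partial V}{\partial L}=(1+\Pi'(L))L^2+O(L).
\end{equation}
The periodic term is of the kind found by Hardy \cite{Ha}. We have
\[
1+\Pi'(L)=\log3\sum_{k\in\Z}3^{k-L}\exp(-3^{k-L}),
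\]
and the $j$-th Fourier coefficient of this function is $\Gamma(1+2\pi\mathrm ij/\log3)\ne0$. So the real periods of $\Pi$ are exactly the integers.

Near the line $y=-1$, write $y=-e^{-s}$ with $s=3^{-L}>0$. Here
\[
|x_{k+1}+\tfrac12|\le|y_k|\,|x_k+\tfrac12|+\tfrac12(1-|y_k|).
\]
So the $x_k$ are bounded, $x_{k+1}=O(|y_k|)$, and $V=O(L)$.

Now let $g\in\A(\R^2)$ have the same Lyapunov function as $f$. By Lemma \ref{imm}, $g$ maps the strip into itself and $V\circ g=V-x^2-y^2$ there. Thus $g$ maps the line $y=1$ into one of the lines $y=\pm1$. By analyticity, for $x$ in some open interval, $g$ takes the form
\[
(x,L)\mapsto(\gamma(x)+O(s),\ NL+\ell(x)+O(s)).
\]
Here $N\ge1$ is an integer, $\gamma$ and $\ell$ are analytic, and the error terms are analytic in $(x,s)$ at $s=0$.

Since $V\circ g\sim L^3/3$, the image line is $y=1$, and $N=1$. Comparing the terms in $L^2$ in (\ref{asym}) gives
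\[
\ell(x)+\gamma(x)-x+\Pi(L+\ell(x))-\Pi(L)=0\quad\text{for all }L.
\]
Averaging over a period gives $\gamma(x)=x-\ell(x)$. Then $\ell(x)$ is a period of $\Pi$, so it is a constant integer $\ell$.

In the coordinates $(x,s)$, the map $f$ is the analytic diffeomorphism $(e^{-s}(x+1),3s)$. So $\sigma=f^\ell\circ g$ displaces $(x,L)$ by $O(s)$, and $V\circ\sigma-V$ is analytic at $s=0$. If $\sigma\ne\mathrm{id}$, the displacement is $s^j(u(x),v(x))+O(s^{j+1})$, with $j\ge1$ and $(u,v)\not\equiv0$. By (\ref{der}),
\[
s^{-j}(V\circ\sigma-V)=\big(u(x)+v(x)(1+\Pi'(L))\big)L^2+O(L).
\]
For fixed $x$, the left side is meromorphic in $s$ and is $O(\log^2s)$ as $s\downarrow0$, so it is bounded. The periodic coefficient of $L^2$ must therefore vanish identically. Since $\Pi'$ is not constant, $u=v=0$, which is a contradiction.

Thus $g=f^{-\ell}$ on an open subset of the strip. The equation $V\circ g=V\circ f$ forces $\ell=-1$, and so $g=f$.

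\subsubsection*{Example 2}

We construct \emph{two maps $f_2,f_3\in\A(\R^3)$ with the same Lyapunov function and with}
\[
DA_{f_M}(0)=J_M\times\R^2,\qquad J_M=(-1,1)+4M\Z\qquad(M=2,3).
\]
Neither of these domains contains the other.

Start from the even, $4M$-periodic $C^1$ function which equals $x-\frac1\pi\sin\pi x$ on $[0,2M]$. Let $p=p_M$ be an even, $4M$-periodic trigonometric polynomial which agrees with it at the integers and is sufficiently close to it in the $C^1$ norm. Then:
\begin{itemize}
\item $p(x)$ is an odd integer exactly when $x$ is one, and $|p'|>3/2$ at these points;
\item $p(0)=p'(0)=0$, and $|p(x)|<|x|$ for $0<|x|<1$;
\item $p$ maps $J_M$ into $(-1,1)$, and $\R\setminus J_M$ into $[1,2M+\frac14]$.
\end{itemize}
In particular, $p^k(x)\to0$ exactly when $x\in J_M$. The function
\[
\ell(x)=\log\left|\frac{\cos(\pi p(x)/2)}{\cos(\pi x/2)}\right|
\]
is analytic and $4M$-periodic on $\R$. The function $\ell(x)/x^2$ is analytic, and positive on $[-1,1]$.

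Put $J_M'=(-1-\eta,1+\eta)+4M\Z$. Choose $\eta\in(0,\frac14)$ so small that, for both values of $M$, we have $\ell(x)/x^2>0$ and $|p(x)|<2$ for $|x|\le1+\eta$, and $p\ge1+\frac32\eta$ outside $J_M'$. For a constant $K>0$ put
\[
\alpha(x)=K(x-1-\eta)(x-\tfrac{13}2),\qquad A(x)=1+x^2\alpha(x),
\]
\[
\delta(x)=\frac{K\ell(x)+x^2-2p(x)^2}{x^2}.
\]
These functions are analytic on $\R$, and $\alpha$ and $A$ do not depend on $M$. Choose $K$ so large that $A<0$ on $[1+\frac32\eta,\frac{25}4]$, and that $\delta>0$ on $[-1-\eta,1+\eta]$ for both values of $M$. On the other components of $J_M'$ we have $\ell\ge0$, $|x|>6$ and $|p|<2$, so $\delta>0$ there too. Thus
\[
\alpha>0\ \text{ and }\ \delta>0\quad\text{on }J_M',\qquad A\circ p<0\quad\text{outside }J_M'.
\]

Consider the inequality
\[
A(p(x))\,\beta(x)<\min\{\alpha(x),\delta(x)\}.
\]
Near each point of $J_M'$ it is satisfied by a small positive constant $\beta$, and near each other point by a large one. A partition of unity gives a positive continuous solution on $\R$, and Whitney's theorem gives a positive analytic solution $\beta$. Put $b=(A\circ p)\beta$, and define the analytic map
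\[
f_M(x,y,z)=\Big(p(x),\ \ x\sqrt{\beta(x)(1+y^2)},\ \ x\sqrt{\delta(x)-b(x)+(\alpha(x)-b(x))y^2}\Big).
\]

Its linear part at $0$ is nilpotent, so $f_M\in\A(\R^3)$. If $x_k\to0$ along an orbit, then $|y_{k+1}|\le C|x_k|(1+|y_k|)$. Hence $y_k\to0$, and then $z_k\to0$. This shows that $DA_{f_M}(0)=J_M\times\R^2$.

Finally, for $|x|<1$ put
\[
V(x,y,z)=-K\log\cos\frac{\pi x}2+2x^2+A(x)y^2+z^2 .
\]
This function does not depend on $M$, and
\begin{align*}
V-V\circ f_M&=K\ell+2x^2-2p^2+Ay^2+z^2\\
&\qquad-x^2b(1+y^2)-x^2\big(\delta-b+(\alpha-b)y^2\big)\\
&=x^2+y^2+z^2 .
\end{align*}
Therefore $V_{f_2}=V_{f_3}=V$ near $0$.

\end{document}
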